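# Semirandom Planted Subgraphs for Every Hereditary Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is planted on a set $S$ of $k$ out of $n$ vertices, the edges leaving $S$ are random with constant density, and an adversary then chooses the graph outside $S$. Near $k=\sqrt n$, efficient list recovery of $S$ was known for cliques, roughly balanced bipartite graphs and balanced tripartite graphs. We treat every fixed nontrivial hereditary property and determine the optimal list size up to a constant factor.

Let $r$ be the coloring number of the property. For $C\sqrt{n\log n}\le m\le k$, a deterministic polynomial-time algorithm outputs $O\big((n/k)(n/m)^{r-1}\big)$ sets. With high probability one of them lies inside $S$ and misses at most $m$ of its vertices. This list size is optimal when $r(m+1)\le k\le n/2$. For $C\sqrt{n\log n}\le k\le n/2$, a polynomial-size list can contain $S$ exactly if and only if $r=1$. The optimal size is then $\Theta(n^{d+1}/k)$ for a second invariant $d$ of the property. The main tool is a decomposition algorithm that assumes nothing about the graphs on either side of the random cut.

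**Keywords and phrases** Semirandom Models, Hereditary Properties, Planted Subgraphs, List Recovery, Quasirandomness

## 1 Introduction

A graph property is *hereditary* if it is closed under taking induced subgraphs. It is *nontrivial* if it contains arbitrarily large graphs but not all graphs. Finding a largest induced subgraph with such a property is always NP-hard [16], and it cannot be approximated within $n^{1-\epsilon}$ unless NP = ZPP [9].

For cliques and independent sets, one random cut is enough to remove this hardness. In the semirandom model of Feige and Kilian [8], only the edges leaving the planted set are random. The adversary can build copies of the planted graph elsewhere, so the goal is a short list of candidates. After [7, 19, 6], the works [3, 12] obtained lists of size $(1+o(1))n/k$ for cliques of size $k=\Omega(\sqrt{n\log n})$. Such lists do not exist for $k=o(\sqrt n)$ [20].

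Louis and Vora [18] took up the case where the planted graph itself is unknown. They recover most of an arbitrary planted bipartite graph at $k=\Omega(\sqrt{n\log n})$ with a list of size $n^{12}$, provided that the ratio of the class sizes is below 3. They also handle balanced tripartite graphs, with a list of size $n^{18}$. They ask whether the balance condition can be dropped, and whether about $\binom{n/k}{2}$ candidates suffice.

Behind these questions lies a general one. Which properties make a graph recoverable from behind a random cut, and what determines the list size? We answer it for all hereditary properties.

▶ **Definition 1** (Semirandom planted $\mathcal P$-subgraph, $\mathrm{SRP}(n,k,p,\mathcal P)$). *Let $S$ be any $k$-element subset of $V=[n]$. A graph $G$ on $V$ is formed in three steps.*

1. *An arbitrary graph from $\mathcal P$ is placed on $S$.*
2. *Each pair in $S\times(V\setminus S)$ becomes an edge independently with probability $p$.*
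3. *An adversary who has seen these edges chooses the graph on $V\setminus S$.*

*In the* adaptive *version, the graph in step 1 is also chosen after step 2.*

As in [3, 12, 18], the cut is never modified. Our answers involve two invariants. Call a vertex set *homogeneous* if it is a clique or an independent set, and call these its two possible *types*.

▶ **Definition 2.** *The* coloring number *$r(\mathcal P)$ is the largest $r$ such that, for some choice of $r$ types, $\mathcal P$ contains every graph whose vertices split into $r$ homogeneous sets (possibly empty) of those types.*

*An* extension *of a graph $F$ consists of $F$, a disjoint homogeneous set of any size, and arbitrary edges between the two. Call $F$* free *if $\mathcal P$ contains all its extensions by cliques, or all its extensions by independent sets. The* shattering number *$d(\mathcal P)$ is the supremum of $|V(F)|$ over free graphs $F$.*

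The coloring number is classical. It governs the number of $n$-vertex graphs in $\mathcal P$ [1, 4, 2], and $1\le r<\infty$ for nontrivial $\mathcal P$. We will see that $d<\infty$ exactly when $r=1$.

In the next three theorems, a nontrivial hereditary property $\mathcal P$ and a rational $p\in(0,1)$ are fixed, and constants may depend on both. We write $r=r(\mathcal P)$ and $d=d(\mathcal P)$. The algorithms are given $k$.

▶ **Theorem 3** (Approximate recovery). *There are a constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. Given an instance of $\mathrm{SRP}(n,k,p,\mathcal P)$ and an integer $m$ with $C\sqrt{n\log n}\le m\le k$, it outputs at most*
$$C\,\frac nk\Big(\frac nm\Big)^{r-1}$$
*sets. With probability $1-O(n^{-2})$, one of them, $W$, satisfies $W\subseteq S$ and $|S\setminus W|\le m$. In the adaptive version the same holds with the conclusion $|W\triangle S|\le m$.*

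▶ **Theorem 4** (Exact recovery). *Suppose $r=1$. There are a constant $C$ and a deterministic polynomial-time algorithm that, given an instance of $\mathrm{SRP}(n,k,p,\mathcal P)$ with $k\ge C\sqrt{n\log n}$, outputs at most $Cn^{d+1}/k$ sets. With probability $1-O(n^{-2})$, one of them is $S$.*

▶ **Theorem 5** (Lower bounds). *Let $k\le n/2$. Consider an algorithm that outputs at most $L$ sets. Suppose that for every choice of $S$, planted graph and adversary, with probability at least $1/2$ one of these sets satisfies $|W\triangle S|\le m$.*

- *(a) If $m\ge1$ is an integer and $r(m+1)\le k$, then $L=\Omega\big((n/k)(n/m)^{r-1}\big)$.*
- *(b) If $m=0$, then $L=\Omega(n^{e+1}/k)$ for every fixed integer $0\le e\le d$ with $e<k$. In particular, $L$ is superpolynomial if $r\ge2$ and $k\to\infty$.*
- *(c) Let $r\ge2$, $p=1/2$, $k\ge\sqrt n$ and $m\le n^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$. If the algorithm runs in polynomial time, then a planted clique of size $\Theta(N^{1/2-\gamma/2})$ in $G(N,1/2)$, where $N=\Theta(n)$, can be found in polynomial time with probability $1/2-o(1)$.*

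Parts (a) and (b) make no assumption on running time. For $C\sqrt{n\log n}\le k\le n/2$ and a small constant $\epsilon$, the optimal list sizes have the following orders.

| Planted graph | Error $\epsilon k$ | No error |
|---|---|---|
| bounded degree | $n/k$ | $n/k$ |
| forest | $n/k$ | $n^2/k$ |
| planar | $n/k$ | $n^3/k$ |
| bipartite, triangle-free, chordal or perfect | $(n/k)^2$ | superpolynomial |
| $r$-colorable, $r\ge2$ | $(n/k)^r$ | superpolynomial |
| no subgraph $H$, $\chi(H)\ge3$ | $(n/k)^{\chi(H)-1}$ | superpolynomial |

The bipartite case settles both questions of [18]. No balance is needed, and their proposed list size has the right order, though not the right constant (Remark 15). In their models we miss only $O(1)$ vertices (Corollary 14).

Theorem 3 also has a consequence for optimization. If $\mathcal P$ can be recognized in polynomial time, testing each candidate finds an induced $\mathcal P$-subgraph on at least $k-O(\sqrt{n\log n})$ vertices.

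Both algorithms rest on a statement about arbitrary planted graphs. Let $A$ be the centered adjacency matrix: $A_{uv}=\mathbf 1[uv\in E(G)]-p$ for $u\ne v$, and $A_{uu}=0$. Write $A[X,Y]$ for a submatrix, $A[X]=A[X,X]$, and $\|\cdot\|$ for the operator norm. Put $\operatorname{err}(D)=\min(|D\cap S|,|D\setminus S|)$.

▶ **Theorem 6** (Decomposition). *There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following guarantee. It takes $G$, rationals $p,\delta\in(0,1)$, and an integer $m$ with $(2/\delta)^c\sqrt{n\log n}\le m\le n$. It outputs disjoint sets $D_1,\dots,D_q$ of a common size $\ell\ge(\delta/2)^cm$.*

*Let $|S|=k\ge m$, let the cut of $S$ be random as in Definition 1, and let all other edges be chosen afterwards in any way. With probability $1-O(n^{-2})$:*

- *(a) $\operatorname{err}(D_i)\le(2/\delta)^c\log n$ for every $i$, and $\sum_i\operatorname{err}(D_i)\le m$.*
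- *(b) The remainder $S_0=S\setminus\bigcup_iD_i$ satisfies $\|A[S_0,S]\|<\delta k$. Moreover, $|S_0|<m$ or $\|A[S_0]\|<\delta|S_0|$.*

Thus, up to $m$ vertices, $S$ is a union of blocks and a quasirandom remainder. Some such remainder is unavoidable, because a vertex of $S$ whose edges are all random looks like a vertex outside $S$.

### 1.1 Other Related Work

**Other semirandom models.** Regular planted bipartite graphs are recovered in [15] and arbitrary planted $r$-colorable graphs in [17]; see [14] for hypergraphs. Huleihel [13] studies the recovery of a prescribed planted graph. In all of these the graph outside $S$ is random up to monotone changes. An arbitrary outside graph is allowed in [11], where a planted 2- or 3-colorable graph covers almost all vertices.

**Borrowed tools.** Testing a vertex against the entrywise product of three rows is the idea of Błasiok, Buhai, Kothari and Steurer [3], and [18] applied it to unknown planted graphs. Lemma 7(ii) and its proof are due, for $p=1/2$, to Guruswami and Wang [12], who follow Wootters [22]. Lemma 9 uses dependent random choice [10]. It replaces the fact, used in [6, 3], that another large clique meets the planted one in $O(\log n)$ vertices. Lemma 10 is a spectral form of a known embedding lemma [2, Lemma 9].

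## 2 Proof Overview

Let $A_v$ be row $v$ of $A$. For a set or tuple $\alpha$ of vertices, let $A_\alpha(w)=\prod_{a\in\alpha}A_{aw}$. Let $\langle x,y\rangle_Q=\sum_{w\in Q}x(w)y(w)$ and $\bar p=\min(p,1-p)$. Logarithms are natural and $n$ is sufficiently large.

### Finding a set that is not quasirandom

The analysis in [18] finds two correlated rows among any three in a color class, and this step needs balance. We use instead the identity
$$\sum_{\alpha\in X^3,\ v\in X}\langle A_\alpha,A_v\rangle_T^2=\sum_{w,w'\in T}\langle A_w,A_{w'}\rangle_X^4 ,\tag{1}$$
which follows by expanding the square. It shows that the triple test detects every vertex of $S$ with constant probability, apart from a quasirandom set. As a result, two triples suffice to produce a set $U$ with $\|A[U]\|=\Omega(|U|)$ whenever $G[S]$ is not quasirandom.

### Blocks that no random cut can split

We cannot tell whether $U$ comes from $S$ or from the adversary. But from *any* such $U$ we can extract a block with $\operatorname{err}(D)=O(\log n)$. We remove blocks of size $\Theta(m)$ greedily. The adversary's blocks together take only $O((n/m)\log n)\le m$ vertices from $S$. Every large subset of a graph in $\mathcal P$ fails to be quasirandom, so the process continues until almost all of $S$ is covered.

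### From blocks to the list

Link two blocks if the bipartite graph between them is not quasirandom. No link crosses the cut. If $S$ contained $r+1$ pairwise unlinked blocks, it would contain a graph outside $\mathcal P$. So $S$ is close to a union of at most $r$ connected components, and this gives the exponent in Theorem 3.

Finally, a set close to $S$ lets us certify individual vertices as members of $S$. A Ramsey argument shows that at most $d$ vertices of $S$ escape certification.

## 3 Algorithm and Analysis

### 3.1 Two Properties of a Random Cut

▶ **Lemma 7.** *With probability $1-O(n^{-2})$ over the cut, both of the following hold.*

- *(i) $\|A[X,Y]\|^2\le8(|X|+|Y|)\log n$ for all $X\subseteq S$ and $Y\subseteq V\setminus S$.*
- *(ii) For every $u\in[-1,1]^{V\setminus S}$ and every $\tau\ge12\sqrt{n\log n}$, at most $4n^2/\tau^2$ sets $\alpha\in\binom S3$ satisfy $|\langle A_\alpha,u\rangle_{V\setminus S}|\ge\tau$.*

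**Proof.** (i) Let $|X|=a\ge1$ and $|Y|=b\ge1$. The two unit spheres have $\frac14$-nets of sizes at most $9^a$ and $9^b$, and $\|A[X,Y]\|\le2\max x^\top A[X,Y]y$ over these nets [21, Section 4.4]. By Hoeffding's inequality, each such form exceeds $\sqrt{2(a+b)\log n}$ with probability at most $n^{-4(a+b)}$. The total failure probability is at most $\sum_{a,b\ge1}(9n^{-3})^{a+b}=O(n^{-6})$.

(ii) For $w\notin S$ let $\xi_w=(A_\alpha(w))_{\alpha\in\binom S3}$. These vectors are independent. Their coordinates lie in $[-1,1]$, have mean zero and are uncorrelated, so $\mathbb E|\langle z,\xi_w\rangle|\le\|z\|_2$. Put
$$\Phi=\sup_{\|z\|_1\le1}\sum_{w\notin S}\big(|\langle z,\xi_w\rangle|-\mathbb E|\langle z,\xi_w\rangle|\big).$$
Let $\sigma_w$ be independent random signs. The contraction principle states that $\mathbb E\sup_x\sum_w\sigma_w|x_w|\le\mathbb E\sup_x\sum_w\sigma_wx_w$, where $x$ ranges over any bounded set. Together with symmetrization and the subgaussian maximal inequality (see [5]), it gives
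$$\mathbb E\Phi\le2\,\mathbb E\Big\|\sum_w\sigma_w\xi_w\Big\|_\infty\le2\sqrt{2n\log(n^3)}\le5\sqrt{n\log n}.$$
Changing one $\xi_w$ changes $\Phi$ by at most 1. By McDiarmid's inequality, $\Phi\le6\sqrt{n\log n}$ with probability at least $1-n^{-2}$.

On this event, suppose $b\ge1$ sets satisfy the inequality in (ii). Give them weights $z_\alpha=\pm1/b$ according to the sign of the inner product. Then $\tau\le\sum_w|\langle z,\xi_w\rangle|\le n/\sqrt b+\tau/2$, so $b\le4n^2/\tau^2$. ◀

In Sections 3.2–3.4 we assume that (i) and (ii) hold. They hold for all sets and vectors at once, so we may apply them to those chosen by the adversary or the algorithm.

### 3.2 Arbitrary Planted Subgraphs

We prove Theorem 6 using Algorithm 1. Set
$$\theta=\tfrac14(\delta/3)^8,\qquad\beta=\theta^2\delta/9,\qquad\ell=\lceil\beta^5m/4\rceil,\qquad h=2^{15}\beta^{-16}\log n .$$
For $Q\subseteq V$, $s\in[n]$ and $\alpha\in Q^3$, define
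$$U_\alpha(Q,s)=\{v\in Q:|\langle A_\alpha,A_v\rangle_Q|\ge\theta s\}.$$

> **Algorithm 1** Greedy packing of blocks.
>
> 1. Set $R=V$.
> 2. Search for $Q\in\{R,V\}$, $s\in[n]$ and $\alpha,\alpha'\in Q^3$ such that $U=U_\alpha(Q,s)\cup U_{\alpha'}(Q,s)$ satisfies $|U|\ge\beta m$ and $\|A[R\cap U,U]\|\ge\beta|U|$. If there are none, stop.
> 3. Apply Lemma 9 with $U'=R\cap U$. Output any $\ell$ vertices of the resulting set as a block, delete them from $R$, and return to step 2.

Each norm comparison is a definiteness test for a rational matrix, so it takes polynomial time. The next lemma says when step 2 succeeds.

▶ **Lemma 8.** *Let $R\subseteq Q\subseteq V$, $T=Q\cap S$ and $s=|T|\ge24\theta^{-1}\sqrt{n\log n}$. Suppose $\|A[R\cap T,T]\|\ge\delta s$. Then there are $\alpha,\alpha'\in T^3$ such that $U=U_\alpha(Q,s)\cup U_{\alpha'}(Q,s)$ satisfies $|U|\ge3\beta s$ and $\|A[R\cap U,U]\|\ge\beta|U|$.*

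**Proof.** Write $U_\alpha=U_\alpha(Q,s)$, and let $\alpha$ be uniform in $T^3$. For $v\in Q$ put
$$f(\alpha,v)=\langle A_\alpha,A_v\rangle_T,\qquad g(\alpha,v)=\langle A_\alpha,A_v\rangle_{Q\setminus T}.$$
The hypothesis on $s$ gives $n/s^2\le\theta^2/576$. Since $s\le n$, it also gives $s\ge576\,\theta^{-2}\log n$.

*Step 1: the term $g$ is usually small.* Say that $v$ *disturbs* $\alpha$ if $\alpha$ has distinct entries and $|g(\alpha,v)|\ge\theta s/2$. Apply Lemma 7(ii) to $u=A_v\mathbf 1_{Q\setminus T}$ and count the six orderings of each triple. For every $v\in Q$ we get
$$\Pr[v\text{ disturbs }\alpha]\le\frac{96n^2}{\theta^2s^5}\le\frac\theta4 .$$
Call $\alpha$ *clean* if its entries are distinct and at most $s/2$ vertices disturb it. By Markov's inequality,
$$\Pr[\alpha\text{ is not clean}]\le\frac3s+\frac{192n^3}{\theta^2s^6}\le\frac\theta2 .$$

*Step 2: a clean triple has $|U_\alpha\setminus T|\le s$.* A vertex $v\in U_\alpha\setminus T$ either disturbs $\alpha$ or has $|f(\alpha,v)|\ge\theta s/2$. Let $Y$ be any set of at most $s$ vertices of the second kind. By Lemma 7(i),
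$$|Y|\,\theta^2s^2/4\le s\,\|A[Y,T]\|^2\le16s^2\log n .$$
So $|Y|\le64\theta^{-2}\log n\le s/9$. Hence there are at most $s/9$ vertices of the second kind, and the claim follows.

*Step 3: the rarely detected vertices are quasirandom.* Let
$$X=\{v\in T:\Pr[\,|f(\alpha,v)|\ge2\theta s\,]\le2\theta\}.$$
Since $|f|\le s$, each $v\in X$ has $\mathbb E|f(\alpha,v)|\le4\theta s$ and $\mathbb Ef(\alpha,v)^2\le4\theta s^2$. Let $M=A[T,X]A[X,T]$. By (1) and Cauchy–Schwarz,
$$4\theta s^6\ge\sum_{w,w'\in T}M_{ww'}^4\ge s^{-2}\|M\|_F^4\ge s^{-2}\|A[X,T]\|^8 .$$
Thus $\|A[X,T]\|\le\delta s/3$. Put $Z=T\setminus X$. Deleting first the rows and then the columns in $X$ gives $\|A[R\cap Z,Z]\|\ge\delta s/3$.

*Step 4: two triples suffice.* For $v\in Z$ let $\pi_v=\Pr[\alpha\text{ is clean and }v\in U_\alpha]$. Step 1 and the definition of $X$ give $\pi_v\ge\theta$. Let $\Lambda_\alpha$ be the diagonal matrix on $Z$ with entries $\mathbf 1[\alpha\text{ is clean and }v\in U_\alpha]/\pi_v$. Its expectation is the identity.

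Let $H$ be $A[Z]$ with the rows outside $R$ set to zero. For independent $\alpha,\alpha'$ we have $H=\mathbb E[\Lambda_\alpha H\Lambda_{\alpha'}]$. So some pair has $\|\Lambda_\alpha H\Lambda_{\alpha'}\|\ge\delta s/3$, and both of its triples must be clean. The diagonal entries are at most $1/\theta$, so
$$\|A[R\cap U,U]\|\ge\theta^2\delta s/3=3\beta s .$$
The left side is at most $|U|$, and Step 2 gives $|U|\le3s$. Both conclusions follow. ◀

The next lemma applies to every $U$ that passes step 2, wherever it came from.

▶ **Lemma 9.** *Given $U'\subseteq U$ with $\|A[U',U]\|\ge\beta|U|>0$, one can compute in polynomial time, without knowing $S$, a set $D\subseteq U'$ with $|D|\ge\beta^4|U|/4$ and $\operatorname{err}(D)\le h$.*

**Proof.** Let $N=|U|$, $\rho=\beta^4/2$ and $K=A[U]^2$. Write $u\sim v$ if $u,v\in U'$ and $K_{uv}^2\ge\rho N^2$, allowing $u=v$. We have $\|K[U']\|_F^2\ge\|A[U',U]\|^4\ge2\rho N^4$ and $|K_{uv}|\le N$. Therefore at least $\rho N^2$ ordered pairs are related.

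Let $\Gamma(a)=\{v:v\sim a\}$. Call $u,v$ *friends* if $|\Gamma(u)\cap\Gamma(v)|\ge\rho^2N/32$. Let $b(a)$ count the ordered pairs in $\Gamma(a)^2$ that are not friends. For uniform $a\in U$,
$$\mathbb E|\Gamma(a)|^2\ge\rho^2N^2,\qquad\mathbb E\,b(a)\le\rho^2N^2/32 .$$
By trying all vertices we find $a$ with $|\Gamma(a)|^2-16b(a)\ge\rho^2N^2/2$. Let $D$ consist of the vertices of $\Gamma(a)$ that are friends with at least three quarters of $\Gamma(a)$. Since $b(a)\le|\Gamma(a)|^2/16$, we get $|D|\ge\frac34|\Gamma(a)|\ge\rho N/2$, as required.

To bound $\operatorname{err}(D)$, name the sets $U\cap S$ and $U\setminus S$ as $X$ and $Y$ in such a way that $|\Gamma(a)\cap X|\le|\Gamma(a)|/2$. Then
$$K[X,Y]=A[X]\,A[X,Y]+A[X,Y]\,A[Y].$$
Both terms contain a factor from the cut. Since $\|A[X]\|_F+\|A[Y]\|_F\le N$, Lemma 7(i) gives $\|K[X,Y]\|_F^2\le8N^3\log n$. So at most $8\rho^{-1}N\log n$ pairs in $X\times Y$ are related.

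Every walk $u\sim z\sim v$ with $u\in X$ and $v\in Y$ uses such a pair, and each pair lies on at most $|X|+|Y|=N$ of these walks. So there are at most $8\rho^{-1}N^2\log n$ of them. On the other hand, each $u\in D\cap X$ has at least $|\Gamma(a)|/4\ge\rho N/8$ friends in $Y$, so it starts at least $\rho^3N^2/256$ such walks. Hence $|D\cap X|\le2^{11}\rho^{-4}\log n=h$. ◀

**Proof of Theorem 6.** In step 3, Lemma 9 returns at least $\beta^5m/4$ vertices of $R$, hence at least $\ell$. So Algorithm 1 is well defined and stops after at most $n/\ell$ blocks. Each block has $\operatorname{err}(D_i)\le h$, and
$$\sum_i\operatorname{err}(D_i)\le nh/\ell\le2^{17}\beta^{-21}\,\frac{n\log n}m .$$
The parameters $\theta$ and $\beta$ are absolute constants times fixed powers of $\delta$. A large enough absolute $c$ therefore gives (a), the bound on $\ell$, and $m\ge24\theta^{-1}\sqrt{n\log n}$.

When the algorithm stops, $S_0=R\cap S$. If $\|A[S_0,S]\|\ge\delta k$, then Lemma 8 with $Q=V$ shows that step 2 would have succeeded. If $|S_0|\ge m$ and $\|A[S_0]\|\ge\delta|S_0|$, the same follows with $Q=R$. This proves (b). ◀

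### 3.3 Approximate Recovery for Hereditary Properties

We prove Theorem 3 using Algorithm 2. The property $\mathcal P$ enters only through the following lemma.

▶ **Lemma 10.** *There are $\epsilon_0\in(0,1)$ and an integer $N_0$, depending only on $\mathcal P$ and $p$, such that the following holds. If $G[S]\in\mathcal P$ and $X_0,\dots,X_r\subseteq S$ are disjoint sets of size at least $N_0$, then $\|A[X_i,X_j]\|>\epsilon_0\sqrt{|X_i||X_j|}$ for some $i\ne j$.*

**Proof.** By the maximality of $r$, for each sequence $\sigma$ of $r+1$ types there is a graph $F_\sigma\notin\mathcal P$ that splits into homogeneous sets of those types. Adding vertices keeps it outside $\mathcal P$. So we may assume that all parts of all $F_\sigma$ have the same size $b\ge2$.

Draw $b$ independent uniform samples from each $X_i$. For large $N_0$, a sequence of $4^b$ samples from $X_i$ has no repetition with probability at least $1/2$. By Ramsey's theorem it then contains a homogeneous set of size $b$. A union bound over subsequences gives a type $\sigma_i$ such that our $b$ samples are distinct and form a set of type $\sigma_i$ with probability at least $\kappa=4^{-b^2-1}$.

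Consider the indicator that all the samples induce $F_\sigma$ under a fixed labelling. It is the product of the indicators of these $r+1$ independent events and of $J=\binom{r+1}2b^2$ further factors. Each further factor is $p+A_{xy}$ or $1-p-A_{xy}$, for samples $x\in X_i$ and $y\in X_j$ with $i\ne j$.

Replace these factors by $p$ or $1-p$, one at a time. Once all samples except $x$ and $y$ are fixed, the other factors multiply to $\phi(x)\psi(y)$, where $\phi$ and $\psi$ take values in $[0,1]$. So one replacement changes the expectation by at most $\|A[X_i,X_j]\|/\sqrt{|X_i||X_j|}$.

If the conclusion fails, the samples therefore induce $F_\sigma$ with probability at least $\kappa^{r+1}\bar p^{\,J}-J\epsilon_0$. This is positive for small $\epsilon_0$, contradicting $G[S]\in\mathcal P$. ◀

Fix a positive rational $\delta\le\epsilon_0/(2r+2)$. Applying the lemma to $r+1$ disjoint subsets of $T$ of size $\lfloor|T|/(r+1)\rfloor$ gives
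$$\|A[T]\|>\delta|T|\qquad\text{for all }T\subseteq S\text{ with }|T|\ge(r+1)N_0.\tag{2}$$

To discard vertices outside $S$, define
$$\operatorname{cl}_{t,\mu}(W)=\bigcup\Big\{\alpha\subseteq V:\ 1\le|\alpha|\le t,\ \Big|\sum_{w\in W}A_\alpha(w)\Big|>2\mu\Big\}.$$

▶ **Lemma 11.** *Let $t\ge2$ and $\mu\ge\sqrt{tn\log n}$, and let $G[S]$ be chosen before the cut. With probability at least $1-2n^{-2}$, every $W$ with $|W\triangle S|\le\mu$ satisfies $\operatorname{cl}_{t,\mu}(W)\subseteq S$. Moreover, for such $W$, every set $\alpha\not\subseteq\operatorname{cl}_{t,\mu}(W)$ with $|\alpha|\le t$ satisfies $|\sum_{w\in S}A_\alpha(w)|\le3\mu$.*

**Proof.** Suppose $|\alpha|\le t$ and $\alpha$ contains some $v\notin S$. Condition on $G[S]$ and on all cut pairs not containing $v$. The terms $A_\alpha(w)$ for $w\in S$ are then independent, have mean zero, and each ranges over an interval of length at most 1. By Hoeffding's inequality, their sum exceeds $\mu$ in absolute value with probability at most $2n^{-2t}$. Take a union bound over the at most $n^t$ sets $\alpha$. Both claims follow, since sums over $W$ and over $S$ differ by at most $\mu$. ◀

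> **Algorithm 2** A list of optimal size.
>
> 1. Run Algorithm 1 with parameters $\delta$ and $m_0=\lfloor\delta^2m/8\rfloor$. Let $\ell$ be its block size.
> 2. Link two blocks $D,D'$ if $\|A[D,D']\|>\delta\ell$. Call the union of the blocks in a connected component a *cluster*.
> 3. For every union $W$ of at most $r$ clusters, one of which has at least $k/(2r)$ vertices, output $W$ and $\operatorname{cl}_{2,2m_0}(W)$.

**Proof of Theorem 3.** There are at most $n/\ell$ clusters, and $\ell=\Omega(m)$. So the list has size at most $2(2rn/k)(1+n/\ell)^{r-1}$, as claimed, and the running time is polynomial.

For large $C$, Theorem 6 applies with $m_0$. Since $\ell=\Omega(\sqrt n)$ and $h=O(\log n)$, we may assume $\ell\ge\max(9h/\delta^2,2N_0)$. Each block is either *inner*, with $|D\setminus S|\le h$, or *outer*, with $|D\cap S|\le h$. Let $W_0$ be the union of the inner blocks. Theorem 6(b) and (2) give $|S_0|<m_0$. With Theorem 6(a), this yields
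$$|W_0\triangle S|\le\mu:=2m_0 .$$

We show that $W_0$ is on the list. If $D$ is inner and $D'$ is outer, Lemma 7(i) gives
$$\|A[D,D']\|\le\|A[D\cap S,D'\setminus S]\|+2\sqrt{h\ell}\le3\sqrt{h\ell}\le\delta\ell .$$
Such blocks are not linked, so $W_0$ is a union of clusters.

Suppose $W_0$ contains $r+1$ clusters. Choose one block from each and intersect it with $S$. The resulting sets $X_0,\dots,X_r$ have size at least $\ell/2$. For all $i\ne j$ they satisfy $\|A[X_i,X_j]\|\le\delta\ell\le\epsilon_0\sqrt{|X_i||X_j|}$, contradicting Lemma 10. So $W_0$ consists of at most $r$ clusters. Since $|W_0|\ge k-\mu\ge k/2$, one of them has at least $k/(2r)$ vertices, and $W_0$ is output. So far we have used only Lemma 7 about the cut, so the adaptive statement is proved.

In the non-adaptive model, Lemma 11 gives $W=\operatorname{cl}_{2,\mu}(W_0)\subseteq S$. Let $Z=S\setminus W$. The Gram matrix of the rows of $A[Z,S]$ has diagonal entries at most $k$. By Lemma 11, its other entries are at most $3\mu$ in absolute value. If $|Z|\ge\mu$, then (2) and $k\le\mu^2$ give
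$$\delta^2|Z|^2\le\|A[Z,S]\|^2\le k+3\mu|Z|\le4\mu|Z| .$$
In either case, $|Z|\le4\mu/\delta^2\le m$. ◀

### 3.4 Exact Recovery

We now prove Theorem 4. By Ramsey's theorem, the graph with no vertices is free. An induced subgraph of a free graph is free, with the same type of extension.

▶ **Lemma 12.** *$d<\infty$ if and only if $r=1$.*

**Proof.** If $r\ge2$, then $\mathcal P$ contains every graph that splits into two homogeneous sets of certain types. All homogeneous graphs of the first type are then free, so $d=\infty$.

Conversely, if $d=\infty$, Ramsey's theorem gives arbitrarily large homogeneous free graphs. One pair of types, for the graph and for its extensions, occurs for infinitely many sizes and hence for all sizes. So $r\ge2$. ◀

▶ **Lemma 13.** *Suppose $d<\infty$. There are $t\ge2$ and $\eta\in(0,1)$, depending only on $\mathcal P$ and $p$, such that the following holds for large $k$. Let $G[S]\in\mathcal P$ and $Z\subseteq S$. Suppose $|\sum_{w\in S}A_\alpha(w)|\le\eta k$ for every $\alpha\subseteq S$ that meets $Z$ and has $|\alpha|\le t$. Then $|Z|\le d$.*

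**Proof.** No graph on $d+1$ vertices is free. So each has an extension by a clique and an extension by an independent set that both lie outside $\mathcal P$. We may assume that all these extensions add the same number $b\ge1$ of vertices. Put $t=2b+d+1$ and $\zeta=2^t(\eta k+t)$. Choose $\eta$ so small that, for large $k$,
$$\zeta+1\le\bar p^{\,d+1}4^{-2b}k/20.\tag{3}$$
Suppose the conclusion fails, and shrink $Z$ to size $d+1$. We will build one of the two forbidden extensions of $G[Z]$ inside $S$.

A *cell of order $i$* is a set $B=\{w\in S\setminus(Z\cup Y):N_G(w)\cap Y=Y'\}$, where $Y'\subseteq Y\subseteq S\setminus Z$ and $|Y|=i$. For $P\subseteq Z$, let
$$B_P=\{w\in B:N_G(w)\cap Z=P\},\qquad\lambda_P=p^{|P|}(1-p)^{d+1-|P|}.$$
For $w\ne a$, the indicators that $w$ is or is not adjacent to $a$ are $p+A_{aw}$ and $1-p-A_{aw}$. Let $i\le2b$ and multiply these out. On $S\setminus(Z\cup Y)$, the function $\mathbf 1_{B_P}-\lambda_P\mathbf 1_B$ becomes a combination of at most $2^t$ functions $A_\alpha$ with coefficients in $[-1,1]$. Every such $\alpha$ lies in $Z\cup Y$ and meets $Z$. Summing over $w$ gives
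$$\big||B_P|-\lambda_P|B|\big|\le\zeta.\tag{4}$$

*Claim.* Let $B$ be a cell of order less than $2b$ with $|B|\ge4^{-2b}k/2$, and let $P\subseteq Z$. If at least half the pairs in $B$ are edges, some $x\in B_P$ has at least $|B|/4$ neighbors in $B$. Otherwise some $x\in B_P$ has at least $|B|/4$ non-neighbors in $B\setminus\{x\}$.

Consider the first case. By (3), $\zeta+1\le\lambda_P|B|/10$. For each $y\in B$, the set $N_G(y)\cap B$ is a cell of order at most $2b$. Double counting and (4) give
$$\sum_{x\in B_P}|N_G(x)\cap B|=\sum_{y\in B}|(N_G(y)\cap B)_P|\ge|B|\Big(\lambda_P\frac{|B|-1}2-\zeta\Big)\ge0.4\,\lambda_P|B|^2 .$$
Also $|B_P|\le1.1\,\lambda_P|B|$ by (4), so averaging gives $x$. The second case is the same with non-neighbors. This proves the claim.

We now grow a clique and an independent set together, as in the Erdős–Szekeres proof of Ramsey's theorem. Start with $B=S\setminus Z$.

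- If at least half the pairs in $B$ are edges, let $P$ be the neighborhood in $Z$ required of the next vertex of the forbidden clique extension. Add the vertex $x$ from the claim to the clique, and replace $B$ by the neighbors of $x$ in $B$.
- Otherwise do the same for the forbidden independent extension, and replace $B$ by the non-neighbors of $x$ in $B\setminus\{x\}$.

After $i$ steps, $B$ is a cell of order $i$ and size at least $4^{-i}k/2$. Within $2b-1$ steps one of the two sets reaches size $b$. Together with $Z$ it induces a graph outside $\mathcal P$, a contradiction. ◀

**Proof of Theorem 4.** By Lemma 12, $d$ is finite. Take $t$ and $\eta$ from Lemma 13, and run Algorithm 2 with $m=\lfloor\eta k/3\rfloor$. It returns $O(n/k)$ sets. For each returned set $W$ and each $Z\subseteq V$ with $|Z|\le d$, output $\operatorname{cl}_{t,m}(W)\cup Z$. This gives $O(n^{d+1}/k)$ sets in polynomial time.

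With probability $1-O(n^{-2})$, some $W$ has $|W\triangle S|\le m$ and the conclusion of Lemma 11 holds with $\mu=m$. Then $\operatorname{cl}_{t,m}(W)\subseteq S$, and $S\setminus\operatorname{cl}_{t,m}(W)$ satisfies the hypothesis of Lemma 13. It therefore has at most $d$ vertices, so $S$ is output. ◀

Although $d=\infty$ for $r$-colorable graphs with $r\ge2$, the same test is nearly exact when all color classes are large, as they are in [18].

▶ **Corollary 14.** *Fix $r$, $\gamma>0$ and a rational $p\in(0,1)$. Suppose the planted graph is chosen before the cut and has a proper $r$-coloring whose classes all have size at least $\gamma k$. For $k\ge C\sqrt{n\log n}$, one can compute $O((n/k)^r)$ sets in polynomial time such that, with probability $1-O(n^{-2})$, one of them lies in $S$ and misses only $O(1)$ of its vertices.*

**Proof.** Choose $t\ge2$ with $(1-p)^t\le\gamma/4$, and let $m=\lfloor\gamma k/(12\cdot2^t)\rfloor$. Apply $\operatorname{cl}_{t,m}$ to every set on the list of Theorem 3. For a set $W$ with $|W\triangle S|\le m$, the result lies in $S$ by Lemma 11. Suppose it misses a set $Z$ of $t$ vertices from one class. Expanding the product and using Lemma 11 again,
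$$\gamma k-t\le\sum_{w\in S}\prod_{z\in Z}(1-p-A_{zw})\le(1-p)^tk+2^t\cdot3m\le\gamma k/2 .$$
This is false for large $k$. So fewer than $rt$ vertices are missed. ◀

### 3.5 Lower Bounds

**Proof of Theorem 5.** For (a) and (b) we extend the standard example of disjoint planted cliques. Let $k=k_1+\dots+k_b$ with positive integers $k_i$, and assign a type to each index $i$. Choose disjoint *groups* of vertices, with
$$q_i=1+\Big\lfloor\frac{n-k}{bk_i}\Big\rfloor\ge\frac n{2bk_i}$$
groups of size $k_i$ for each $i$. They fit, since $\sum_iq_ik_i\le n$. Make each group homogeneous of its type, and make every other pair an edge independently with probability $p$.

Let $S$ be the union of one uniformly random group for each index. Then $S$ is independent of $G$. Conditioned on $S$ and on the graphs on both sides, the cut is random. So whenever $G[S]\in\mathcal P$, this is a mixture of valid instances.

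(a) Take $b=r$, with the types from the definition of $r(\mathcal P)$, so that $G[S]\in\mathcal P$ always holds. Let $k_2=\dots=k_r=m+1$, which leaves $k_1\ge m+1$. Two possible values of $S$ differ in more than $2m$ vertices, so each output set is within distance $m$ of at most one of them. The success probability is thus at most $L/\prod_iq_i$, and (a) follows.

(b) Let $F$ be a free graph on $e$ vertices. Take $b=e+1$, $k_1=k-e$ and $k_2=\dots=k_b=1$. Give the first index the type for which all extensions of $F$ lie in $\mathcal P$. Let $\mathcal E$ be the event that the $e$ chosen singletons induce $F$. It depends only on $S$ and $G[S]$, has probability at least $\bar p^{\binom e2}$, and implies $G[S]\in\mathcal P$. Conditioned on $\mathcal E$, we have a mixture of valid instances on which the success probability is at most $L/(\Pr[\mathcal E]\prod_iq_i)$. Hence $L=\Omega(n^{e+1}/k)$. The last assertion follows from Lemma 12.

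(c) Since $r\ge2$, the property contains every graph that splits into two homogeneous sets of certain types. Let $\kappa=\lceil n^{1/2-\gamma/2}\rceil$ and $N=n-k+\kappa$. Take $G(N,1/2)$ with a planted clique $K$ of size $\kappa$, and complement it if the first type is "independent". Add $k-\kappa$ new vertices forming a set of the second type, and join them to the old vertices at random. This is a valid instance in which $S$ consists of $K$ and the new vertices.

If $|W\triangle S|\le m$, the old vertices of $W$ form a set $W'$ with $|W'\triangle K|=o(\kappa)$. With high probability, every vertex outside $K$ in the original graph has at most $0.6\kappa$ neighbors in $K$. Then $K$ is exactly the set of vertices with at least $0.8\kappa$ neighbors in $W'$. Trying every set on the list finds $K$, which with high probability is the only clique of size $\kappa$. ◀

▶ Remark 15. For bipartite graphs with equal classes, take $\lfloor2n/k\rfloor$ independent groups of size $k/2$, and let $S$ be a random pair of them. A list of size $L$ achieves error below $k/2$ with probability at most $L/\binom{\lfloor2n/k\rfloor}2$. So for $k=o(n)$, a list of the size $(1+o(1))\binom{\lfloor n/k\rfloor}2$ proposed in [18] succeeds with probability at most $1/4+o(1)$.

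## 4 Conclusion

Behind a random cut of constant density, a graph from any fixed nontrivial hereditary property can be approximately list-recovered once $k\ge C\sqrt{n\log n}$. The coloring number determines the list size for approximate recovery, and the shattering number determines it for exact recovery.

Our constants depend on $\mathcal P$ through Ramsey numbers, and we have not determined the leading constant in the list size. For $r\ge2$, Theorem 5(c) leaves a gap between the error $O(\sqrt{n\log n})$ that we achieve and the error $n^{1/2-\gamma}$ that is as hard as planted clique. Our proofs also need an unmodified cut. It would be interesting to know whether Theorem 3 holds for all subgraph-closed properties when the adversary may add edges across the cut.
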